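\documentclass[amssymb,amsmath,aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,mathrsfs,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ms}[1]{\mathscr{#1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ed}{\mathrm{d}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Lap}{\mathbb{L}}
\newcommand{\Pj}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\uv}{\bm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Lower critical dimension of finite-time transitions\\ in the unrestricted minimum-work control of elastic lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimum work needed to steer a Brownian particle past an obstacle with a rigid trap develops a kink at a critical protocol duration, and this transition maps onto a dynamical phase transition in relaxation. We determine what becomes of both statements when the control potential is unrestricted and the system is an infinite $d$-dimensional lattice of harmonically coupled overdamped particles, initially in equilibrium in harmonic traps at positive temperature. The initial thermal fluctuations then act like a random field, although the system contains no disorder. We prove that for $d\le2$ the minimum work per particle has no kink, for any duration and any continuous non-negative obstacle. For isotropic obstacles and displacements with at least two components, symmetry breaking is excluded for $d\le4$. For the quartic double well in $d\ge3$ at low temperature, we prove that the transition survives and that the optimal protocol creates long-range order in finite time. The associated relaxation transition occurs already in $d=2$. Optimal control and relaxation therefore have different lower critical dimensions in this model, although their costs agree in the weak-noise limit.
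\end{abstract}

\maketitle

% =========================================================
\section{Introduction}
% =========================================================

Driving a fluctuating system in finite time costs work, and optimal control identifies the protocols that make this cost smallest~\cite{Sch07,Aur11}. The best strategy can change abruptly when a parameter of the task is varied~\cite{Kap05,Sol18}. A particularly clean example was recently found by Meibohm, Monter, Bechinger, and Loos~\cite{Mei26a,Mei26b}. A particle is dragged by a harmonic trap and pays a penalty that depends on its final position. Beyond a critical duration $t_\text{c}$, the optimal protocol breaks the symmetry of this obstacle, and the optimal cost acquires a kink as a function of the initial position. The duration acts as an inverse temperature and the initial position as an external field. The same authors mapped this control transition onto a finite-time dynamical phase transition (FTDPT) in relaxation~\cite{Mei22}, and observed both with optical tweezers.

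That theory concerns one particle, of which only the mean position is controlled. Reference~\cite{Mei26a} names interacting systems as the next step and expects its picture to persist at mean-field level. Whether the control transition is a true phase transition, however, is decided by short-range systems at positive temperature, where fluctuations can destroy order. One also wants to know whether it belongs to the thermodynamic optimum itself, that is, to the minimum of the work over \emph{all} time-dependent potentials~\cite{Aur11,Aur12}, and whether it is then still equivalent to the FTDPT. Optimal protocols have been studied for a few interacting colloids~\cite{Mon26}, for Ising models with a few control parameters~\cite{Rot15,Lou22}, and for field theories~\cite{Fie24,Fie25}. Mathematically, the unrestricted problem is one step of the scheme of Jordan, Kinderlehrer, and Otto~\cite{JKO98}. Herry and Lebl\'e~\cite{Her25} studied this scheme for infinite spin systems in the limit of short steps, and remarked that an infinite-volume step might not have a unique minimizer. We are not aware of earlier work that decides when such a step breaks a symmetry spontaneously.

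In this paper we answer these questions for a $d$-dimensional lattice of overdamped particles joined by springs, which start from equilibrium in harmonic traps at temperature $T>0$. For $d\le2$ the minimum work per particle has no kink at any duration, for any continuous non-negative obstacle. For isotropic obstacles, breaking of the continuous symmetry is excluded up to $d=4$ (Theorem~\ref{thm:round}). For the double-well obstacle of Ref.~\cite{Mei26a} in $d\ge3$, the transition survives at low temperature, and its onset and order parameter approach the single-particle values as $T\to0$ (Theorem~\ref{thm:order}). The relaxation transition, in contrast, is present for $d\ge2$. In two dimensions the equivalence of the two transitions thus fails at arbitrarily weak noise.

The mechanism is suggested by the dictionary of Ref.~\cite{Mei26a}. If the initial position is a field, then thermally fluctuating initial positions are a \emph{random} field. An unrestricted potential can exploit them without any measurement, by sending each region to the side towards which it happens to lean. On a scale $\ell$ this saves work of order $\ell^{d/2}$, while a domain wall costs $\ell^{d-1}$ and a smooth twist $\ell^{d-2}$. This is the argument of Imry and Ma~\cite{Imr75}. For magnets with quenched disorder it was made rigorous by Aizenman and Wehr~\cite{Aiz90} in low dimensions (see Refs.~\cite{Cha18,Dar21} for quantitative versions), and by Imbrie, Bricmont and Kupiainen, and Ding and Zhuang~\cite{Imb85,Bri88,Din21} for $d\ge3$.

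Those theorems do not apply here. The optimal final configuration is a deterministic, non-local function of the initial one, and we have no local Gibbs description of it. Our proofs therefore use only its minimality. From Ref.~\cite{Aiz90} we borrow the use of rare, large block fields. From Ref.~\cite{Din21} we borrow the joint flip of spins and fields, and from Refs.~\cite{Cha83,Fis84} the coarse graining of contours. The new ingredients are a way of gluing optimal transport plans at no cost in entropy, and a contour argument in which a Brenier potential replaces the quenched free energy.

Section~\ref{sec:model} introduces the model, and Sec.~\ref{sec:var} brings it into a form that displays the random field. Section~\ref{sec:transition} states and proves the two theorems. Section~\ref{sec:mapping} compares control with relaxation. We discuss open problems in Sec.~\ref{sec:discussion} and conclude in Sec.~\ref{sec:conclusion}. The lemmas are proved in the appendices.

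% =========================================================
\section{Model}
\label{sec:model}
% =========================================================

\subsection{Equation of motion}

Let $\Lambda=\{1,\dots,L\}^d$ be a box with free boundaries, where $L=2^M$ and $N=L^d$. The limit $L\to\infty$ is always taken along powers of two. Site $i$ carries a displacement $x_i\in\mathbb R^n$, and $|i-j|$ denotes the lattice distance. The elastic energy is proportional to
\begin{equation}
\mathcal E(x)=\frac12\sum_{\text{bonds }ij}|x_i-x_j|^2=\frac12\,x\cdot\Lap x\,,
\end{equation}
where the sum runs over nearest neighbors and $\Lap\ge0$ is the graph Laplacian. With $k_\text{B}=1$, the configuration obeys
\begin{equation}
\gamma\dot x=-\nabla U(x,t)+\sqrt{2\gamma T}\,\xi(t)\,,\qquad 0\le t\le t_f\,,
\end{equation}
with friction coefficient $\gamma$ and standard Gaussian white noise $\xi$.

\paragraph*{Traps and obstacle.}
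The potential starts at $U_0$ and ends at $U_f$, where
\begin{equation}
U_0(x)=\frac\kappa2\sum_i|x_i-u_0|^2+J_0\,\mathcal E(x)\,,\qquad
U_f(x)=\sum_iV(x_i)+J\,\mathcal E(x)\,.
\end{equation}
In between it is arbitrary, and jumps are allowed. The initial density $\rho_0$ is the equilibrium density of $U_0$. We assume $\kappa,J>0$ and $J_0\ge0$. The choice $J_0=J$ describes permanent springs, while for $J_0=0$ the particles are coupled only through the final cost. The obstacle $V$ is continuous and non-negative. Our main example is the double well
\begin{equation}\label{eq:dw}
V_\text{DW}(x)=\frac{V_0}4\left(\frac{|x|^2}{x_\text{m}^2}-1\right)^2 ,
\end{equation}
which becomes a ring for $n\ge2$.

\subsection{Minimum work}

Let $S=-\int\rho\log\rho$ be the entropy. The mean work is the change of $\av U-TS$ plus the dissipation. For a given final density $\rho$, the infimum of the dissipation over protocols is $\gamma\ms D^2(\rho_0,\rho)/t_f$~\cite{Aur11,Aur12}. Here $\ms D^2$ is the squared Wasserstein distance, the minimum of $\av{|y-x|^2}$ over all couplings of $x\sim\rho_0$ and $y\sim\rho$. Since the final density is free, the minimum work is
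\begin{equation}\label{eq:W}
\ms W_L(u_0)=\min_\rho\left\{\frac\gamma{t_f}\ms D^2(\rho_0,\rho)+\av{U_f}_\rho-TS(\rho)\right\}-F_0\,,
\end{equation}
where the initial free energy $F_0$ does not depend on $u_0$. We take this established formula as the definition of the control problem. We study the optimal cost per particle,
\begin{equation}
\ms C^*(u_0)=\lim_{L\to\infty}\frac{\ms W_L(u_0)-\ms W_L(0)}N\,,
\end{equation}
and call a point where it is not differentiable a \emph{kink}.

\paragraph*{Rigid traps as a special case.}
If only the trap centers are moved, $\rho$ is a translate of $\rho_0$. For one particle, Eq.~\eqref{eq:W} then reduces, up to a constant, to the minimum of $\gamma(u_f-u_0)^2/t_f+\tilde V(u_f)$, where $\tilde V$ is the noise-averaged obstacle. This is the mean-work problem of Refs.~\cite{Mei26a,Mei26b}. For $J_0=0$ the same holds per particle in every $d$, because uniform translations are optimal. For the double well and $T\to0$, the critical time and the order parameter are
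\begin{equation}\label{eq:tc}
t_\text{c}=\frac{2\gamma x_\text{m}^2}{V_0}\,,\qquad u_f^*=x_\text{m}\sqrt{1-t_\text{c}/t_f}\,.
\end{equation}

% =========================================================
\section{Variational Formulation}
\label{sec:var}
% =========================================================

\subsection{Reduction to random-field form}

The initial configuration can be written as $u_0+\sqrt{T/\kappa}\,\K z$, where $z$ is a standard Gaussian vector and
\begin{equation}
\K=\left(1+\frac{J_0}\kappa\Lap\right)^{-1/2}=\int_0^\infty\frac{\ed s\,\ee^{-s}}{\sqrt{\pi s}}\;\ee^{-sJ_0\Lap/\kappa}\,.
\end{equation}
Thus $\K$ is a mixture of transition matrices of a random walk with jump rate at most $2d$. Together with $1-(1+s)^{-1/2}\le s/2$, this gives
\begin{equation}\label{eq:K}
K_{ij}=K_{ji}\ge0\,,\qquad\sum_jK_{ij}=1\,,\qquad\sum_jK_{ij}|i-j|^2\le C\,,\qquad0\le1-\K\le\frac{J_0}{2\kappa}\Lap\,.
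\end{equation}
Here and below, $C$ and $c$ are positive constants that do not depend on $L$ and may change from line to line. For $J_0=0$ one simply has $\K=1$.

We describe the final density by a random configuration $y$ with entropy $S(y)$ and spatial average $\bar y=N^{-1}\sum_iy_i$. Expanding the square in $\ms D^2$ gives $\ms W_L/N=\gamma|u_0|^2/t_f+f_L(h)+\text{const}$, where $Nf_L(h)=\min_y\F_h(y)$ and
\begin{subequations}\label{eq:F}
\begin{align}
\F_h(y)&=\av{H(y)}-TS(y)-Nh\cdot\av{\bar y}-g\,w(y)\,,\\
H(y)&=\sum_iv(y_i)+J\,\mathcal E(y)\,,\qquad v(y)=V(y)+\frac{\gamma|y|^2}{t_f}\,,\\
w(y)&=\max\,\av{z\cdot\K y}\,.
\end{align}
\end{subequations}
The maximum is over all couplings of $y$ with a standard Gaussian $z$. The uniform field and the strength of the random field are
\begin{equation}
h=\frac{2\gamma u_0}{t_f}\,,\qquad g=\frac{2\gamma}{t_f}\sqrt{\frac T\kappa}\,.
\end{equation}
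For a given coupling we write $\F_h(z,y)$ for Eq.~\eqref{eq:F} with $\av{z\cdot\K y}$ in place of $w(y)$. A pair with $\F_h(z,y)=Nf_L(h)$ is called \emph{optimal}, and $m_L(h)$ denotes its mean $\av{\bar y}$.

A magnet in the quenched random field $g\K z$ would be described by $\F_h(z,y)$ with the conditional entropy $S(y|z)$ in place of $S(y)$. That problem can be solved separately for each $z$. The control problem cannot.

\subsection{Basic properties and order parameter}

The following facts are proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
Let $T>0$ and $g\ge0$, and let $h$ range over a bounded set.

(a) An optimal pair exists, and the law of its $y$ is unique. Every $y$ with $\F_h(y)\le Nf_L(h)+N$ satisfies $\av{|y|^2}\le CN$.

(b) The function $f_L$ is concave and differentiable, with gradient $-m_L$. It converges to a concave function $f$ as $L\to\infty$.

(c) If $V$ is even and $\F_0(y)\le Nf_L(0)+N$, then for every unit vector $\uv\in\mathbb R^n$ and every $\delta>0$,
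\begin{equation}\label{eq:lro}
f_L(\delta\uv)\le N^{-1}\F_0(y)-\delta\av{|\uv\cdot\bar y|}+CN^{-1/2}.
\end{equation}
\end{lemma}

By part (b), a finite system has no kink under unrestricted control at $T>0$. Any transition must be collective. In the limit we have
\begin{equation}\label{eq:Cf}
\ms C^*(u_0)=\gamma|u_0|^2/t_f+f(h)-f(0)\,.
\end{equation}
For $n=1$ and even $V$, we define the order parameter
\begin{equation}
m^*=\lim_{\delta\downarrow0}\frac{f(0)-f(\delta)}\delta\,.
\end{equation}
The slopes of $\ms C^*$ at $u_0=0^\pm$ are $\mp2\gamma m^*/t_f$. By Eq.~\eqref{eq:lro}, the optimal states at $h=0$ satisfy
\begin{equation}\label{eq:mstar}
\limsup_{L\to\infty}\av{|\bar y|}\le m^*\,,
\end{equation}
so long-range order implies a kink.

\paragraph*{Gaussian example.}
To see the effect of $w$, take $n=1$, $h=0$ and $t_f<t_\text{c}$, and keep only the quadratic part $Ay^2/2$ of $v$, where $A=2\gamma(t_f^{-1}-t_\text{c}^{-1})$. The eigenmodes of $\Lap$ then decouple. A mode on which $\Lap=k^2$ and $\K=K_k$ is Gaussian, and its standard deviation $s_k$ minimizes $(A+Jk^2)s^2/2-T\log s-gK_ks$. Hence
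\begin{equation}\label{eq:gauss}
s_k=\frac{gK_k+\sqrt{g^2K_k^2+4T(A+Jk^2)}}{2(A+Jk^2)}\,.
\end{equation}
As $A\to0$, the variance at small $k$ is $g^2/(Jk^2)^2$, as in a random-field magnet, whereas for $g=0$ it is $T/(Jk^2)$. The term $gw$ dominates at long wavelengths however small $T$ is.

% =========================================================
\section{Finite-Time Control Transition}
\label{sec:transition}
% =========================================================

\subsection{Dependence on dimension}

\begin{theorem}[Absence of the transition]\label{thm:round}
Let $T>0$ and $0<t_f<\infty$, and let $V\ge0$ be continuous.

(a) If $d\le2$, then $\ms C^*$ is differentiable at every $u_0\in\mathbb R^n$.

(b) If $d\le4$, $n\ge2$ and $V(x)$ depends only on $|x|$, then $\ms C^*$ is differentiable at $u_0=0$.

(c) Let $u_0=0$, in case (b) or in case (a) with even $V$. Then $\av{|\bar y|}\to0$ as $L\to\infty$ for the optimal final states, and for all protocols whose work exceeds the minimum by $o(N)$.
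\end{theorem}

\begin{theorem}[Existence of the transition]\label{thm:order}
Let $n=1$ and $V=V_\text{DW}$.

(a) If $t_f\le t_\text{c}$, then $\ms C^*$ is differentiable everywhere, for all $d$ and all $T>0$.

(b) Let $d\ge3$ and $t_1>t_\text{c}$. There is $T_1>0$ such that for all $0<T<T_1$ and all $t_f\ge t_1$, the cost $\ms C^*$ has a kink at $u_0=0$, and the optimal final states at $u_0=0$ satisfy $\liminf_{L\to\infty}\av{|\bar y|}>0$. As $T\to0$ at fixed $t_f$, both this limit and $m^*$ tend to the value $u_f^*$ in Eq.~\eqref{eq:tc}.
\end{theorem}

For $d\ge3$ and $T<T_1$, the kink therefore appears at a duration between $t_\text{c}$ and $t_1$, and $t_1$ can be taken arbitrarily close to $t_\text{c}$. For $d\le2$ it never appears.

\paragraph*{Short protocols.}
We first prove Theorem~\ref{thm:order}(a). By Brenier's theorem~\cite{Bre91}, the minimizers at the fields $h\pm\delta$, optimally coupled to one and the same $z$, have the form $y^\pm=\nabla\psi^\pm(\K z)$ with convex $\psi^\pm$. The entropy is concave along linear interpolations of such maps~\cite{McC97,Amb08}. Hence $y=(y^++y^-)/2$ satisfies $2S(y)\ge S(y^+)+S(y^-)$.

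For $t_f\le t_\text{c}$, the function $v$ is a positive multiple of $y^4$ plus a convex quadratic. Moreover, $(a^4+b^4)/2-[(a+b)/2]^4\ge[(a-b)/2]^4$. Put $\mu=m_L(h+\delta)-m_L(h-\delta)$ and use $(z,y)$ as a trial pair at the field $h$. Jensen's inequality gives
\begin{equation}
2f_L(h)-f_L(h+\delta)-f_L(h-\delta)\le\delta\mu-c\mu^4\le C\delta^{4/3}.
\end{equation}
The bound passes to $f$. A concave function is differentiable at $h$ if its symmetric second difference there is $o(\delta)$ in every direction. This proves the claim.

\subsection{Rounding in low dimensions}
\label{sec:round}

We now prove Theorem~\ref{thm:round}. Fix $h$, with $h=0$ in case (b), a unit vector $\uv\in\mathbb R^n$, and a small $\delta>0$. Concavity gives
\begin{equation}\label{eq:mu}
2f_L(h)-f_L(h+\delta\uv)-f_L(h-\delta\uv)\le\delta\mu\,,\qquad
\mu=\uv\cdot[m_L(h+\delta\uv)-m_L(h-\delta\uv)]\ge0\,.
\end{equation}
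For parts (a) and (b) it thus suffices to show that, for all sufficiently large $L$,
\begin{equation}\label{eq:goal}
\mu\le C\,[\log\log(1/\delta)]^{-1/2}.
\end{equation}
Part (c) then follows from Eq.~\eqref{eq:lro}, because an even function that is differentiable at the origin has zero gradient there. In this subsection, constants may depend on the parameters of the model and on $h$, but not on $\delta$ or on the numbers $k$ and $R$ introduced next.

\paragraph*{Active blocks.}
Tile $\Lambda$ by cubic blocks $B$ of side $\ell=2^k$, wrapping them around periodically at the boundary. There are $N$ choices for the origin of the grid. We use the same origin for all $k$ and average over it. Let $e_B$ be the unit vector that equals $\ell^{-d/2}\uv$ on $B$ and vanishes elsewhere. Let $\Pj_k$ be the orthogonal projection onto the span of these $N\ell^{-d}$ vectors.

Attach an independent standard normal variable $\zeta_B$ to each block. Call the block \emph{active} if $\zeta_B>R$, where $R\ge1$. We write
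\begin{equation}\label{eq:p}
p=\text{Prob}(\zeta_B>R)\,,\qquad\varphi=\av{\zeta_B\,1_{\zeta_B>R}}=\frac{\ee^{-R^2/2}}{\sqrt{2\pi}}\ge Rp\,.
\end{equation}
Let $(z,y)$ be optimal at the field $h-\delta\uv$, and let $\chi=\av{zy^{\sf T}}$. The components of $z$ are orthonormal random variables, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|\chi\|^2\le\av{|y|^2}\le CN\,,
\end{equation}
where $\|\cdot\|$ is the Hilbert--Schmidt norm.

Inside the active blocks we turn the state towards $+\uv$. In case (a) we insert an independent copy of the optimal pair at $h+\delta\uv$. In case (b) we rotate $z$ and $y$ smoothly. Appendix~\ref{app:trial} shows that this has the following effect.

\begin{lemma}\label{lem:trial}
Let $8\le\ell\le L$, and let $\nu=1$ in case (a) and $\nu=2$ in case (b). For each grid there is a pair $(\tilde z,\tilde y)$, with $\tilde z$ standard Gaussian and independent of $\zeta$, such that on average over the grid
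\begin{subequations}
\begin{align}
\F_h(\tilde z,\tilde y)&\le N\left[f_L(h)+C\delta+Cp\,\ell^{-\nu}\right],\label{eq:t1}\\
\|\av{\tilde z\tilde y^{\sf T}}-\chi\|&\le Cp\sqrt N\,,\label{eq:t2}\\
\sum_B\av{\zeta_B\,e_B\cdot\K\tilde y}&\ge N\ell^{-d/2}\varphi\,(c\mu-C/\ell)\,.\label{eq:t3}
\end{align}
\end{subequations}
\end{lemma}

\paragraph*{Letting the initial state choose the blocks.}
So far the active blocks are unrelated to the initial state. We now identify the $\zeta_B$ with its block averages by setting
\begin{equation}
\hat z=(1-\Pj_k)\tilde z+\sum_B\zeta_Be_B\,.
\end{equation}
This vector is again standard Gaussian, so $\F_h(\hat z,\tilde y)\ge Nf_L(h)$. Passing from $\tilde z$ to $\hat z$ raises the correlation with $\K\tilde y$ by the left side of Eq.~\eqref{eq:t3} and lowers it by $\tr(\Pj_k\av{\tilde z\tilde y^{\sf T}}\K)$. By Eq.~\eqref{eq:t2} and $\|\Pj_k\|^2=N\ell^{-d}$, this loss is at most $|\tr(\Pj_k\chi\K)|+CpN\ell^{-d/2}$.

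The remaining trace is small at most scales. The projections are nested, so with $\Pj_{M+1}=0$ the numbers $b_j=N^{-1/2}\|(\Pj_j-\Pj_{j+1})\chi\K\|$ satisfy $\sum_jb_j^2\le C$ by Eq.~\eqref{eq:bessel}. The Cauchy--Schwarz inequality gives
\begin{equation}
|\tr(\Pj_k\chi\K)|\le N\ell^{-d/2}\sum_{j\ge k}2^{-(j-k)d/2}b_j\,.
\end{equation}
Let $\epsilon_k$ be the grid average of the last sum. The inequalities of Young and Jensen give $\sum_k\epsilon_k^2\le C$.

Collecting terms and dividing by $gN\ell^{-d/2}$, we obtain
\begin{equation}\label{eq:IM}
\varphi\,(c\mu-C/\ell)\le\epsilon_k+C\left(\delta\,\ell^{d/2}+p+p\,\ell^{d/2-\nu}\right).
\end{equation}
The dimension enters through the last term. In both cases $d\le2\nu\le4$, and Eqs.~\eqref{eq:p} and \eqref{eq:IM} yield
\begin{equation}
\mu\le C\left(\frac1\ell+\frac1R+\frac{\epsilon_k+\delta\ell^2}\varphi\right).
\end{equation}
Let $r=\lfloor\frac18\log_2(1/\delta)\rfloor$ and $L\ge4^r$. Some $k\in[r,2r]$ has $\epsilon_k\le Cr^{-1/2}$, and for this $k$ we have $\delta\ell^2\le\delta^{1/2}$. Choose $R^2=\frac12\log r$, so that $\varphi=r^{-1/4}/\sqrt{2\pi}$. Then $\mu\le C(\log r)^{-1/2}$. This is Eq.~\eqref{eq:goal}, and Theorem~\ref{thm:round} is proved.

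\subsection{Symmetry breaking in three and more dimensions}
\label{sec:order}

We turn to Theorem~\ref{thm:order}(b) and use units with $x_\text{m}=V_0=1$. Dropping a constant, we have
\begin{equation}
v(y)=\tfrac14(y^2-u^2)^2\,,\qquad u=u_f^*\le1\,,\qquad g\le\sqrt{T/\kappa}\,.
\end{equation}
For $t_f\ge t_1$ the number $u$ is bounded away from zero. We assume $T,g\le1$. Constants now depend only on $d$, $J$, $J_0/\kappa$ and $t_1/t_\text{c}$. Let $(z,y)$ be optimal at $h=0$. We show that long domain walls in $y$ are rare, because otherwise erasing all of them at once would lower $\F_0$.

\paragraph*{Contours.}
Call a site \emph{small} if $|y_i|<u/2$. Call a bond $ij$ \emph{bad} if it has a small endpoint or if $y_iy_j<0$. Two bonds are adjacent if they are sides of one unit square. A \emph{contour} is a connected component of the set of bad bonds. All bonds at a small site belong to the same contour.

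Fix an integer $\ell\ge1$. Let $G=G_\ell$ be the union of the contours with at least $\ell$ bonds, and let $D$ be the set of small endpoints of its bonds, so that $|D|\le2|G|$. The quantity to be bounded is the density
\begin{equation}
\theta=\theta_\ell=\frac{\av{|G|}}{dN}\le1\,.
\end{equation}
The bad bonds of a unit square lie in a single contour. Each square therefore contains an even number of bonds of $G$ with $y_iy_j<0$. Since unit squares generate all cycles of the box, there is a pattern $\sigma\in\{\pm1\}^\Lambda$ that changes sign across exactly these bonds. We fix its global sign by a deterministic rule such that $\sigma_i=1$ on at least half of $\Lambda$. The triple $\omega=(G,\sigma,D)$ takes finitely many values. We denote the Shannon entropy of such a variable by $\Sigma(\omega)$.

\paragraph*{Erasing the contours.}
Let $\eta=\min\{u/4,\,u^3/(32dJ)\}$, and define
\begin{equation}
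\hat y_i=\begin{cases}\sigma_iy_i\,,&i\notin D\,,\\[2pt]
\sigma_i\sgn(y_i)\,\left(u/2+\eta+2\eta|y_i|/u\right),&i\in D\,.\end{cases}
\end{equation}
On $D$ we have $u/2+\eta\le|\hat y_i|\le u/2+2\eta\le u$. Bonds outside $G$ keep their energy, and $\hat y$ has equal signs at the two ends of every bond of $G$.

A bond of $G$ without a small endpoint lowers its energy by $2J|y_iy_j|\ge Ju^2/2$. For a bond of $G$ with a small endpoint, $(\hat y_i-\hat y_j)^2\le(y_i-y_j)^2+4\eta^2$, so its energy rises by at most $2J\eta^2$. A site of $D$ lowers $v$ by at least $v(u/2)-v(u/2+\eta)\ge\eta u^3/4$. This is at least twice the total rise $4dJ\eta^2$ on its bonds. Altogether,
\begin{equation}\label{eq:energy}
H(\hat y)\le H(y)-c|G|\,.
\end{equation}
For a given value of $\omega$, the map $y\mapsto\hat y$ is injective with Jacobian of modulus $(2\eta/u)^{|D|}$. Since $S(\hat y)\ge S(\hat y|\omega)$ and $S(y|\omega)=S(y)-\Sigma(\omega)$, we get
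\begin{equation}\label{eq:entropy}
S(\hat y)\ge S(y)-\Sigma(\omega)-C\av{|G|}\,.
\end{equation}

\paragraph*{Tools for the transport term.}
The main task is to bound $w(y)-w(\hat y)$. One would like to couple $\hat y$ to the flipped field $\sigma z$, but $\sigma$ depends on $z$, so $\sigma z$ is not Gaussian. We use duality instead. By Brenier's theorem~\cite{Bre91}, there is a convex function $\phi:\mathbb R^N\to\mathbb R$ such that $\nabla\phi(z)$ has the law of $\K\hat y$. Nothing is known about the locality of $\phi$, but its increments can be controlled (Appendix~\ref{app:moments}).

\begin{lemma}\label{lem:moments}
(a) For fixed weights $a_i\in[0,1]$,
\begin{equation}\label{eq:moment}
\log\av{\ee^{\frac14\sum_ia_iy_i^2}}\le C\sum_ia_i\,,
\end{equation}
and the same holds with $z$ in place of $y$.

(b) For fixed sign patterns $\tau,\tau'$ that differ on a set $A$, and for $0\le\lambda\le1/5$,
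\begin{equation}\label{eq:flip}
\log\av{\ee^{\lambda[\phi(\tau z)-\phi(\tau'z)]}}\le C\lambda^2|A|\,.
\end{equation}
\end{lemma}

To pass from fixed to random weights and patterns, we use the following standard inequality. Let $Z_\alpha$ be finitely many random variables, let $\psi(\alpha)=\log\av{\ee^{Z_\alpha}}$, and let $\hat\alpha$ be a random index that may depend on them in any way. Then
\begin{equation}\label{eq:select}
\av{Z_{\hat\alpha}}\le\av{\psi(\hat\alpha)}+\Sigma(\hat\alpha)\,.
\end{equation}
Indeed, if $q$ is the law of $\hat\alpha$, Jensen's inequality bounds $\av{Z_{\hat\alpha}-\psi(\hat\alpha)+\log q(\hat\alpha)}$ by $\log\av{\sum_\alpha q(\alpha)\ee^{Z_\alpha-\psi(\alpha)}}=0$.

We apply Eq.~\eqref{eq:select} scale by scale, as in information-theoretic chaining~\cite{Asa18}. Following Refs.~\cite{Cha83,Fis84}, let $\sigma^k$ be the pattern obtained by replacing $\sigma$ with its majority value on each dyadic cube of side $2^k$, with ties resolved as $+1$. Then $\sigma^0=\sigma$ and $\sigma^M\equiv1$. The next lemma is proved in Appendix~\ref{app:coarse}.

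\begin{lemma}\label{lem:coarse}
Let $d\ge2$ and $\theta>0$, and put
\begin{equation}
\Xi_k=1+N\theta\left[(k+1)4^{-k}+\min(4^{-k},\ell^{-1})\log(1/\theta)\right].
\end{equation}
Then $\Sigma(\omega)\le C\,\Xi_0$, and $\sigma^k$ differs from $\sigma^{k+1}$ on at most $C2^k|G|$ sites. If $d\ge3$, then also $\Sigma(\sigma^k,\sigma^{k+1})\le C\,\Xi_k$.
\end{lemma}

\paragraph*{Bound on the transport term.}
We decompose
\begin{equation}\label{eq:split}
z\cdot\K y=(\sigma z)\cdot\K\hat y+\sum_{ij}K_{ij}\,z_i\,(y_j-\sigma_i\hat y_j)\,.
\end{equation}
Here $|y_j-\sigma_i\hat y_j|\le2|y_j|1_{\sigma_i\ne\sigma_j}+1_{j\in D}$. The last sum in Eq.~\eqref{eq:split} is therefore at most
\begin{equation}
\sum_i\left[a_i(z_i^2+y_i^2)+a_i'(1+z_i^2)\right],\qquad
a_i=\sum_jK_{ij}1_{\sigma_i\ne\sigma_j}\,,\quad a_i'=\sum_{j\in D}K_{ij}\,.
\end{equation}
These weights lie in $[0,1]$ and are determined by $\omega$. By Eq.~\eqref{eq:K}, $\sum_ia_i=\frac12\sigma\cdot(1-\K)\sigma\le(J_0/\kappa)|G|$ and $\sum_ia_i'=|D|$. By Eqs.~\eqref{eq:moment} and \eqref{eq:select}, the mean of this sum is at most $C[\av{|G|}+\Sigma(\omega)]$.

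For the first term of Eq.~\eqref{eq:split}, let $\phi^*$ be the Legendre transform of $\phi$. Then $(\sigma z)\cdot\K\hat y\le\phi(\sigma z)+\phi^*(\K\hat y)$, while
\begin{equation}
\av{\phi^*(\K\hat y)}=\av{z\cdot\nabla\phi(z)}-\av{\phi(z)}\le w(\hat y)-\av{\phi(z)}\,.
\end{equation}
These averages are finite, because $\phi(z)$ lies between an affine function and $\phi(0)+z\cdot\nabla\phi(z)$. Hence
\begin{equation}\label{eq:wdiff}
w(y)-w(\hat y)\le\av{\phi(\sigma z)-\phi(z)}+C\left[\av{|G|}+\Sigma(\omega)\right].
\end{equation}

Now write $\phi(\sigma z)-\phi(z)$ as the sum of the increments $\phi(\sigma^kz)-\phi(\sigma^{k+1}z)$. Apply Eqs.~\eqref{eq:flip} and \eqref{eq:select} to each increment, with $\lambda_k=2^{-3k/2}/5$ and the random index $(\sigma^k,\sigma^{k+1})$. Lemma~\ref{lem:coarse} gives
\begin{equation}\label{eq:chain}
\av{\phi(\sigma z)-\phi(z)}\le C\sum_{k=0}^{M-1}\left(2^{-k/2}N\theta+2^{3k/2}\,\Xi_k\right)
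\le CL^{3/2}+CN\theta\left[1+\ell^{-1/4}\log(1/\theta)\right].
\end{equation}
In the last step we used $\sum_k2^{3k/2}\min(4^{-k},\ell^{-1})\le C\ell^{-1/4}$.

\paragraph*{Long contours are rare.}
Suppose that $\theta\ge L^{-3/2}$, so that $L^{3/2}\le N\theta$ for $d\ge3$. We insert Eqs.~\eqref{eq:energy}, \eqref{eq:entropy}, \eqref{eq:wdiff} and \eqref{eq:chain} into $\F_0(\hat y)\ge\F_0(y)$, bound $\Sigma(\omega)$ by Lemma~\ref{lem:coarse}, and divide by $N\theta$. The result is
\begin{equation}\label{eq:balance}
c\le C(T+g)\left[1+\ell^{-1/4}\log(1/\theta)\right].
\end{equation}
For sufficiently small $T+g$ we conclude that, for all $\ell$ and $L$,
\begin{equation}\label{eq:peierls}
\theta_\ell\le L^{-3/2}+\exp\left(-\frac{c\,\ell^{1/4}}{T+g}\right).
\end{equation}

\paragraph*{Long-range order.}
We use the isoperimetric inequality for cubes~\cite{Bol91}: a set $A$ that fills at most half of a cube is joined to the rest of the cube by at least $c|A|^{1-1/d}$ bonds. Each single contour $\Gamma$ defines a sign pattern in the same way as $G$ does. Let $A_\Gamma$ be the set where this pattern is negative. It fills at most half of $\Lambda$, so $|A_\Gamma|\le C|\Gamma|\min(|\Gamma|,L)$.

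The product of all these patterns equals $\sgn y$ up to a global sign. Hence $y$ has constant sign outside $A=\bigcup_\Gamma A_\Gamma$. By Eq.~\eqref{eq:peierls},
\begin{equation}\label{eq:minority}
\frac{\av{|A|}}N\le C\sum_{\ell=1}^L\theta_\ell\le CL^{-1/2}+o(1)\,,
\end{equation}
where $o(1)$ denotes terms that vanish as $T\to0$, uniformly in $L$ and in $t_f\ge t_1$.

It remains to check that $|y_i|$ is typically close to $u$. For $|h|\le1$, the minimizers satisfy $S\le CN$ and $w\le CN$ by Lemma~\ref{lem:basic}(a). As trial states we take independent Gaussians with a common mean $s$ and variance $T$, and use $w\ge0$. This gives
\begin{equation}\label{eq:lowT}
f_L(h)=\min_s\,[v(s)-hs]+o(1)\,,
\end{equation}
and at $h=0$ it gives $\av{H(y)}/N=o(1)$. Since $v(y)\ge u^2(|y|-u)^2/4$, we obtain $N^{-1}\sum_i\av{|y_i|}=u+o(1)$. Finally, $N|\bar y|\ge\sum_i|y_i|-2\sum_{i\in A}|y_i|$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:minority} now yield
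\begin{equation}
\liminf_{L\to\infty}\av{|\bar y|}\ge u-o(1)\,.
\end{equation}
By Eq.~\eqref{eq:mstar}, $m^*\ge u-o(1)$, which is positive for small $T$. Conversely, concavity gives $m^*\le[f(0)-f(h)]/h$ for $h>0$. By Eq.~\eqref{eq:lowT}, the right side tends to $u$ when first $T\to0$ and then $h\to0$. This completes the proof of Theorem~\ref{thm:order}.

% =========================================================
\section{Connection to Finite-Time Dynamical Phase Transitions}
\label{sec:mapping}
% =========================================================

\subsection{Mapping at finite temperature}

The relaxation counterpart of the mean-work problem starts from equilibrium in the obstacle potential and then diffuses freely~\cite{Mei26a,Mei26b}. For the lattice, the density at time $t$ after all forces have been removed is
\begin{equation}
P(x,t)\propto\int\ed y\,\exp\left\{-\frac1T\left[U_f(y)+\frac{\gamma|y-x|^2}{4t}\right]\right\}.
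\end{equation}
The control problem starts from a uniform array of traps. Accordingly, we evaluate $P$ at the uniform configuration $x_i=x_f$ and define the rate function per particle,
\begin{equation}
\ms V^*(x_f)=-\lim_{L\to\infty}\frac TN\log\frac{P(x_f,t)}{P(0,t)}\,.
\end{equation}
Set $t=t_f/4$ and $h=2\gamma x_f/t_f$. The Gibbs variational principle then gives
\begin{equation}\label{eq:map}
\ms V^*(x_f)=\gamma|x_f|^2/t_f+\big[f(h)-f(0)\big]_{g=0}\,.
\end{equation}
Comparison with Eq.~\eqref{eq:Cf} shows that, at any temperature, the two variational problems differ only by the term $-gw$. Since $0\le w\le CN$ for the minimizers of both, $\ms C^*-\ms V^*=O(\sqrt T)$ on bounded sets. In the weak-noise limit we thus recover the mapping of Refs.~\cite{Mei26a,Mei26b}, including its factor of four in time.

\subsection{Differences between control and relaxation}

The singularities of the two functions are nevertheless different. For the double well and $g=0$, $f$ is the free energy of an ordinary lattice $\phi^4$ model. Its ordering at low temperature is classical, and it is the mechanism behind the dynamical loss of the Gibbs property~\cite{Ent02,Kul06}.

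Section~\ref{sec:order} contains a proof of this ordering. For $g=0$ the bound on the transport term is not needed, and Eq.~\eqref{eq:balance} follows from Eqs.~\eqref{eq:energy} and \eqref{eq:entropy} and the bound on $\Sigma(\omega)$, all of which hold for $d\ge2$. Thus $\ms V^*$ has a kink at $x_f=0$ for $d\ge2$, $4t>t_\text{c}$ and small $T$. For the ring-shaped obstacle~\eqref{eq:dw} with $n\ge2$, the same is known for $d\ge3$ from infrared bounds~\cite{Fro76}.

Table~\ref{tab:dim} compares the two problems. For the double well in $d=2$, and for the ring in $d=3$ and $4$, relaxation has a finite-time transition and unrestricted optimal control has none.

\begin{table}[h]
\caption{Presence of a kink at the origin for the obstacle~\eqref{eq:dw}, at fixed $t_f=4t>t_\text{c}$ and sufficiently small $T>0$. With rigid traps and $J_0=0$, the control cost has a kink in every row.}
\label{tab:dim}
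\begin{ruledtabular}
\begin{tabular}{llll}
\textbf{Obstacle}&\textbf{Dimension}&\textbf{Unrestricted control}&\textbf{Relaxation}\\
\hline
Double well ($n=1$)&$d=2$&No (Theorem~\ref{thm:round})&Yes\\
&$d\ge3$&Yes (Theorem~\ref{thm:order})&Yes\\
Ring ($n\ge2$)&$d=3,4$&No (Theorem~\ref{thm:round})&Yes~\cite{Fro76}\\
&$d\ge5$&Not decided here&Yes~\cite{Fro76}
\end{tabular}
\end{ruledtabular}
\end{table}

% =========================================================
\section{Discussion and Outlook}
\label{sec:discussion}
% =========================================================

\paragraph*{Role of the control class.}
Our results are consistent with Refs.~\cite{Mei26a,Mei26b}. A rigid trap translates all realizations of the initial state by the same amount, so it cannot profit from their fluctuations. This is why its transition is sharp at finite noise and exactly of mean-field type. The unrestricted optimum is the lower bound on the work for every device that acts through a time-dependent potential, and reaching it generally requires many-body forces. It would be interesting to know how much control is needed before the random field takes effect.

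\paragraph*{Slow protocols in two dimensions.}
For the double well at low temperature in $d=2$, the equilibrium state of $U_f$ is ordered. By Theorem~\ref{thm:round}(c), the minimum-work protocol nevertheless produces no macroscopic order in an infinite sample, however long its duration. Any protocol that does produce such order costs an extensive amount of additional work.

\paragraph*{Critical behavior.}
Theorem~\ref{thm:order} confines the onset of the kink to the window $[t_\text{c},t_1]$. We have not shown that this window contains a single critical time, and we have not determined any exponents. The $k^{-4}$ fluctuations in Eq.~\eqref{eq:gauss} suggest the universality class of the random-field Ising model, with upper critical dimension six. This remains a conjecture.

\paragraph*{Other systems.}
Both proofs use that the initial state is Gaussian and that the coupling is harmonic and of short range. Anharmonic initial states and hydrodynamic interactions~\cite{Mon26} are not covered. We also leave open whether a continuous symmetry is broken for $d\ge5$.

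% =========================================================
\section{Conclusion}
\label{sec:conclusion}
% =========================================================

We have analyzed the finite-time control transition for harmonically coupled lattices under unrestricted minimum-work control at positive temperature. The cost differs from the rate function of the associated relaxation process by one transport term, through which the initial thermal fluctuations act as a random field. This term removes the transition for $d\le2$ and prevents the breaking of rotational symmetry for $d\le4$. For the double well in $d\ge3$ at low temperature, the transition persists as a collective phase transition with long-range order. Its lower critical dimension is therefore two, a dimension in which the relaxation transition is already present.

% =========================================================
\appendix
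% =========================================================

\section{Minimizers and thermodynamic limit}
\label{app:basic}

We prove Lemma~\ref{lem:basic}.

\paragraph*{Part (a).}
Let $q=\av{|y|^2}/N$. We have $v(y)\ge c|y|^2-C$, as well as
\begin{equation}
0\le w(y)\le N\sqrt{nq}\,,\qquad S(y)\le\frac{nN}2\log\frac{2\pi\ee\,q}n\,.
\end{equation}
Hence $\F_h(y)\ge N(cq-C)$. Independent sites that are uniform on a unit cube give $f_L\le C$. Together these bounds prove the bound on $q$. Its constant is uniform in the setting of Sec.~\ref{sec:order}, where $v(y)\ge y^2-C$ and $T,g\le1$.

A minimizing sequence of pairs $(z,y)$ has bounded second moments, so a subsequence converges in law. Along it, $z\cdot\K y$ and $\bar y$ are uniformly integrable, while $\av H$ and $-S$ are lower semicontinuous~\cite{JKO98}. The limit is therefore optimal. As functions of the law of $y$, $w$ is concave and $S$ is strictly concave, which gives uniqueness.

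\paragraph*{Part (b).}
The function $f_L$ is a minimum of affine functions of $h$, and $-m_L(h)$ is a supergradient. The compactness and uniqueness just shown make $m_L$ continuous, so $f_L$ is differentiable.

Cut a box of side $2L$ into $2^d$ boxes of side $L$. Let $\Lap'$ and $\K'$ be the matrices obtained by deleting the bonds between them. A Lipschitz function of a symmetric matrix is Lipschitz in the Hilbert--Schmidt norm, so $\|\K-\K'\|\le C\|\Lap-\Lap'\|\le CL^{(d-1)/2}$. For the optimal pair of the large box, replacing $\K$ by $\K'$ thus changes $\av{z\cdot\K y}$ by at most $CL^{d-1/2}$. The deleted bonds have non-negative energy, and the entropy is subadditive. Restricting the pair to the small boxes gives $f_{2L}\ge f_L-CL^{-1/2}$. The errors are summable over powers of two and $f_L\le C$, so $f_L$ converges.

\paragraph*{Part (c).}
Let $s=\sgn(\uv\cdot\bar y)$. Then $H(sy)=H(y)$ and $S(sy)\ge S(y)-\log2$. The law of $sz$ has density at most $2$ with respect to the standard Gaussian, so its relative entropy is at most $\log2$. Talagrand's inequality~\cite{Tal96} bounds the squared Wasserstein distance to the standard Gaussian by twice the relative entropy. There is thus a standard Gaussian $z'$ with $\av{|sz-z'|^2}\le2\log2$. Taking $z$ optimally coupled to $y$, we get $w(sy)\ge\av{z'\cdot\K sy}\ge w(y)-C\sqrt N$. Using $sy$ as a trial state at the field $\delta\uv$ proves Eq.~\eqref{eq:lro}.

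\section{Trial states}
\label{app:trial}

We prove Lemma~\ref{lem:trial}. We use three facts repeatedly. Sites $i$ and $j$ lie in different blocks for a fraction at most $|i-j|/\ell$ of the grids. The $n\times n$ blocks of $\chi$ satisfy $\|\chi_{ij}\|\le\av{|y_j|^2}^{1/2}$, and $\sum_j\av{|y_j|^2}^{1/2}\le CN$. Since $|m_L|\le C$, a pair that is optimal at $h\pm\delta\uv$ has $\F_h\le N[f_L(h)+C\delta]$.

In both constructions, $\tilde y_j$ depends on $\zeta$ only through the variable of its own block $B(j)$. Therefore
\begin{equation}\label{eq:gain}
\sum_B\av{\zeta_B\,e_B\cdot\K\tilde y}=\ell^{-d/2}\sum_j\beta_j\av{\zeta_{B(j)}\,\uv\cdot\tilde y_j}\,,\qquad\beta_j=\sum_{i\in B(j)}K_{ij}\le1\,.
\end{equation}
By Eq.~\eqref{eq:K}, the grid average of $1-\beta_j$ is at most $C/\ell$.

\paragraph*{Gluing, case (a).}
Let $(z^+,y^+)$ be optimal at $h+\delta\uv$, and let $\chi^+=\av{z^+y^{+\sf T}}$. We take the two pairs and $\zeta$ mutually independent. Set $(\tilde z_i,\tilde y_i)=(z_i^+,y_i^+)$ on the union $A$ of the active blocks, and $(\tilde z_i,\tilde y_i)=(z_i,y_i)$ elsewhere. Given $\zeta$, the vector $\tilde z$ is standard Gaussian.

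Gluing costs no entropy. Order the sites. The chain rule, and the fact that conditioning lowers entropy, give $S(y_A)\ge\sum_{i\in A}S(y_i|y_j,\,j<i)$ for every fixed set $A$, as in Shearer's inequality~\cite{Chu86}. Each site is active with probability $p$, and the two pairs are independent. Hence
\begin{equation}
S(\tilde y)\ge S(\tilde y|A)\ge pS(y^+)+(1-p)S(y)\,.
\end{equation}
The on-site energies, the field term, and the energies of bonds inside a block are exact mixtures with weights $p$ and $1-p$. The energy of a bond between two blocks exceeds this mixture by at most $Cp$ times the second moments of $y$ and $y^+$ at its ends. On average over the grid, these excesses sum to at most $CpN/\ell$.

Since $z$ and $z^+$ are centered,
\begin{equation}
\av{\tilde z_i\tilde y_j^{\sf T}}=p\chi^+_{ij}+(1-p)\chi_{ij}-p(1-p)(\chi^+_{ij}+\chi_{ij})\,1_{B(i)\ne B(j)}\,.
\end{equation}
This gives Eq.~\eqref{eq:t2}. By Eq.~\eqref{eq:K}, the last term changes the grid average of $\av{\tilde z\cdot\K\tilde y}$ by at most $CpN/\ell$. This proves Eq.~\eqref{eq:t1} with $\nu=1$. Finally, $\av{\zeta_{B(j)}\tilde y_j}=\varphi\av{y_j^+-y_j}$, and Eq.~\eqref{eq:gain} gives Eq.~\eqref{eq:t3}.

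\paragraph*{Twisting, case (b).}
Let $\vartheta_i=\pi\min(1,8\varrho_i/\ell)$, where $\varrho_i$ is the distance from $i$ to the outermost layer of its block. Put $\alpha_i=\vartheta_i$ in active blocks and $\alpha_i=0$ elsewhere. Across a bond we have $\av{(\alpha_i-\alpha_j)^2}\le Cp/\ell^2$. The triangle inequality then gives, for all pairs of sites,
\begin{equation}\label{eq:alpha}
\av{(\alpha_i-\alpha_j)^2}\le Cp\,|i-j|^2/\ell^2\,.
\end{equation}
Fix a plane that contains $\uv$, with orthogonal projection $\Pi$, and draw one independent fair sign $s$. Let $O_i$ be the rotation by the angle $s\alpha_i$ in this plane. Set $(\tilde z_i,\tilde y_i)=(O_iz_i,O_iy_i)$. Given $\zeta$ and $s$, the vector $\tilde z$ is standard Gaussian and the entropy is unchanged, so $S(\tilde y)\ge S(y)$. The on-site energies are unchanged as well.

The average of $O_i^{\sf T}O_j$ over $s$ is $1-[1-\cos(\alpha_i-\alpha_j)]\Pi$. By Eqs.~\eqref{eq:K} and \eqref{eq:alpha}, both $\av{\mathcal E}$ and $\av{z\cdot\K y}$ change by at most $CpN/\ell^2$. This is Eq.~\eqref{eq:t1} with $\nu=2$. Equation~\eqref{eq:t2} holds because $\av{\tilde z_i\tilde y_j^{\sf T}}=\av{O_i\chi_{ij}O_j^{\sf T}}$, and $O_i=O_j=1$ with probability at least $1-2p$.

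Finally, $\av{\zeta_{B(j)}\uv\cdot\tilde y_j}=-\varphi\,(1-\cos\vartheta_j)\,\uv\cdot\av{y_j}$. The grid average of $1-\cos\vartheta_j$ does not depend on $j$ and is at least $2(3/4)^d$. By symmetry, $-\uv\cdot\av{\bar y}=\mu/2$. Equation~\eqref{eq:gain} now gives Eq.~\eqref{eq:t3}.

\section{Moment bounds}
\label{app:moments}

We prove Lemma~\ref{lem:moments}. Part (a) is an analogue of Ruelle's estimates for Gibbs states~\cite{Rue76}, derived here from minimality alone.

\paragraph*{Part (a).}
For $z$ the average equals $\prod_i(1-a_i/2)^{-1/2}\le\exp\sum_ia_i$. For $y$, replace $a_i$ by $\max_j2^{-|i-j|}a_j$. This increases the weights, keeps them in $[0,1]$, and multiplies their sum by at most $3^d$. We may therefore assume that $a_i\le2a_j$ for neighbors.

Let $Q=\sum_ia_iy_i^2$ and $\Psi(q)=b^{-1}\log(1+b\,\ee^{q/4})$ with $b>0$. The function $\Psi$ is convex, $\Psi'$ is positive and bounded, $\Psi''\le\Psi'/4$, and $\Psi''$ decays exponentially. The vector field $X_i(y)=a_iy_i\Psi'(Q)$ thus has bounded derivatives. For small $|s|$, the map $y\mapsto y+sX(y)$ is a diffeomorphism and changes the entropy by $\av{\log\det(1+s\nabla X)}$. The function $\F_0(z,y+sX)$ is minimal at $s=0$, and it is differentiable there because $\av{|y|^4}<\infty$. Hence
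\begin{equation}\label{eq:SD}
\av{X\cdot\nabla H}=g\av{X\cdot\K z}+T\av{\nabla\cdot X}\,.
\end{equation}
We use $y_i(y_i-y_j)\ge-y_j^2/4$, $yv'(y)\ge(dJ+2)y^2-C$, and $T,g\le1$. They give
\begin{subequations}
\begin{align}
X\cdot\nabla H&\ge\Psi'(Q)\Big[2Q-C\sum_ia_i\Big],\\
g\,X\cdot\K z&\le\Psi'(Q)\Big[\tfrac12Q+\tfrac12\sum_ia_i(\K z)_i^2\Big],\\
T\,\nabla\cdot X&\le\Psi'(Q)\Big[\tfrac12Q+\sum_ia_i\Big].
\end{align}
\end{subequations}
By Jensen's inequality, $\sum_ia_i(\K z)_i^2\le\sum_j(\K a)_jz_j^2$. With $Q'=C\sum_ia_i+\sum_j(\K a)_jz_j^2$, Eq.~\eqref{eq:SD} therefore implies $\av{\Psi'(Q)(Q'-Q)}\ge0$. Convexity gives
\begin{equation}
\av{\Psi(Q)}\le\av{\Psi(Q')}\le\av{\ee^{Q'/4}}\le\ee^{C\sum_ia_i}\,.
\end{equation}
The last step uses the bound for $z$, since the weights $(\K a)_j$ lie in $[0,1]$ and have the same sum as the $a_i$. As $b\to0$, $\Psi(Q)\to\ee^{Q/4}$, and Fatou's lemma gives Eq.~\eqref{eq:moment}.

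\paragraph*{Part (b).}
We use the rotation argument of Maurey and Pisier~\cite{Pis86}. Since $\tau z$ is standard Gaussian, we may take $\tau\equiv1$. Let $z'$ be an independent copy of $z$. Put $z_i(s)=z_i\cos s+z_i'\sin s$ for $i\in A$, and $z_i(s)=z_i$ otherwise. Then $z(0)=z$ and $z(\pi)=\tau'z$. For each $s$, the vector $z(s)$ is standard Gaussian, and its derivative $\dot z(s)$ is an independent standard Gaussian vector supported on $A$.

The convex function $\phi$ is locally Lipschitz and almost everywhere differentiable. So, almost surely, $\phi(z)-\phi(\tau'z)=-\int_0^\pi\ed s\,\nabla\phi(z(s))\cdot\dot z(s)$. We apply Jensen's inequality to this integral and average over $\dot z(s)$. Since $\nabla\phi(z(s))$ has the law of $\K\hat y$, we find
\begin{equation}
\av{\ee^{\lambda[\phi(z)-\phi(\tau'z)]}}\le\Big\langle\exp\Big[\frac{\pi^2\lambda^2}2\sum_{i\in A}(\K\hat y)_i^2\Big]\Big\rangle\,.
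\end{equation}
Now $(\K\hat y)_i^2\le\sum_jK_{ij}(y_j^2+1)$. Part (a), with the weights $a_j=2\pi^2\lambda^2\sum_{i\in A}K_{ij}\le1$, gives Eq.~\eqref{eq:flip}.

\section{Entropy of coarse-grained contours}
\label{app:coarse}

We prove Lemma~\ref{lem:coarse}. The dyadic cubes of $\Lambda$ form a rooted tree, in which the cubes of level $j$ have side $2^j$. Consider a random family of cubes that contains the parent of each of its members other than $\Lambda$, and in which each member carries a bounded number of bits. It can be written in a prefix-free code. One bit tells whether it is empty. Then, starting from the root, each member lists its own bits and which of its $2^d$ children belong to the family. The entropy of the family is therefore at most $C$ times one plus its mean size.

\paragraph*{Counting cubes.}
Let $N_j$ be the number of level-$j$ cubes that contain an endpoint of a bond of $G$. By following a spanning tree, a contour $\Gamma$ can be covered by a walk of at most $2|\Gamma|$ successively adjacent bonds. Each stretch of $2^j$ steps meets a bounded number of level-$j$ cubes. Since $G$ consists of at most $|G|/\ell$ contours,
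\begin{equation}
N_j\le\min\left\{C|G|\,(2^{-j}+\ell^{-1}),\;N2^{-j}\right\}.
\end{equation}
Suppose that a family has at most $\min(C4^{-k}|G|,N_j)$ members at each level $j$. With $r_k=\min(4^{-k},\ell^{-1})$, its mean size is at most
\begin{equation}
CN\sum_{j\ge0}\left[\theta\min(4^{-k},2^{-j})+\min(\theta r_k,2^{-j})\right].
\end{equation}
For $0<s\le1$ we have $\sum_j\min(s,2^{-j})\le Cs\log(\ee/s)$, and the right side increases with $s$. In particular, $r_k\log(\ee/r_k)\le C(k+1)4^{-k}$. The entropy of such a family is therefore at most $C\,\Xi_k$.

\paragraph*{The variable $\omega$.}
Take all cubes that contain an endpoint of a bond of $G$. At each single site in this family, record whether it is small, which of its bonds lie in $G$, and across which of them $y$ changes sign. This determines $\omega$. Since $N_j\le2|G|$, the case $k=0$ applies, and $\Sigma(\omega)\le C\,\Xi_0$.

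\paragraph*{The majority patterns.}
Call a level-$k$ cube \emph{marked} if $\sigma^k\ne\sigma^{k+1}$ on it. Its parent then contains at least $2^{kd}/2$ sites with each sign of $\sigma$. By the isoperimetric inequality, the parent contains at least $c2^{k(d-1)}$ bonds of $G$. Hence at most $C2^{-k(d-1)}|G|$ cubes of level $k$ are marked, and they cover at most $C2^k|G|$ sites.

For $d\ge3$, the number of marked cubes of level $k$ or higher is at most $C4^{-k}|G|$. These cubes determine $\sigma^k$ and $\sigma^{k+1}$, because $\sigma^M\equiv1$. Take the family of their strict ancestors, and let each member record which of its children are among them. Every member contains a bond of $G$, so the family has at most $\min(C4^{-k}|G|,N_j)$ members at level $j$. Therefore $\Sigma(\sigma^k,\sigma^{k+1})\le C\,\Xi_k$.

\end{document}
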